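\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand\bA{\mathbf{A}}
\newcommand\bB{\mathbf{B}}
\newcommand\bC{\mathbf{C}}
\newcommand\bE{\mathbb{E}}
\newcommand\teta{\tilde{\eta}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\dist{\operatorname{dist}}
\newcommand\reg{\operatorname{Regret}_d}
\newcommand\Proj{\operatorname{P}}
\newcommand\rms[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\title{A Short Proof of the Dynamic Regret Bound for Locally Private Online Federated Learning With Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
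Zhang, Zhu, Fay and Johansson bounded the dynamic regret of a locally differentially private algorithm for online federated learning with local updates, correlated noise and a class of nonconvex losses. We give a short, self-contained proof of their theorem. For privacy, we condition on all but one direction of the noise, after which the adaptive transcript is a function of a single noisy gradient. For utility, we write the server step as an average of standing still and taking a contracting step. Noise, local drift and the motion of the minimizers then form one error term, which the triangle inequality controls. The proof allows a step size eight times larger and does not need globally bounded gradients. The last point matters because, combined with the other hypotheses, a global gradient bound forces every aggregated loss to be constant.
\end{abstract}

\section{Introduction}
This paper concerns online federated learning (OFL), in which a \emph{server} and several \emph{learners} train a shared model on records that \emph{clients} supply one at a time. Each record is used once, and the best model may change from round to round. To save communication, the learners take several gradient steps between messages.

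When the server is not trusted, the learners must add noise to obtain local differential privacy (LDP). Independent noise accumulates in the model, whereas noise that is suitably correlated over time largely cancels~\cite{kairouz,denisov}. Zhang, Zhu, Fay and Johansson~\cite{zzfj} designed an OFL algorithm on this principle. Their main result~\cite[Theorem IV.10]{zzfj} bounds its average dynamic regret over $R$ rounds by $\tilde{\mathcal O}(R^{-2/3})$, plus a term that measures how far the minimizers move.

Their utility proof expands a squared distance, splits the resulting inner products several times, and absorbs the cross terms using Young's inequality with a parameter tuned at the end. Their privacy proof invokes a general theorem on adaptive streams and two results on concentrated differential privacy. We show that all of this can be avoided.

\subsection{Contributions}
We derive the theorem from two observations.

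The first is that the noise contains an independent Gaussian vector that enters every output exactly as the protected gradient does. Once the remaining noise is fixed, the attacker sees only a function of the sum of these two vectors. Privacy on adaptive streams therefore reduces to one Gaussian tail bound.

The second is that a gradient step of a certain fixed length contracts the distance to the minimizers, and that any shorter step is an average of this step and no step. Errors are then multiplied by the same small weight as the gain from contraction. This gives a scalar recursion with one error term, no cross terms and no parameter to tune.

Table~\ref{tab} compares the two proofs. Ours uses only textbook facts, and the references below serve to give credit.

\begin{table*}[t]
\centering
\caption{Comparison of the two proofs}
\label{tab}
\begin{tabular}{lll}
\toprule
 & Zhang et al.~\cite{zzfj} & This paper\\
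\midrule
Adaptive privacy & Quoted from \cite[Theorem 2.1]{denisov} and \cite[Propositions 1.3, 1.6]{bun} & One conditioning and one tail bound\\
Norms of the factors & Quoted from \cite{huu} & One convolution identity\\
Utility & Squared expansion, several cross terms, a free parameter & Triangle inequality, one error term\\
Step size & $\teta\le\alpha/(8L)$ & $\teta\le\alpha/L$\\
Gradients & Globally bounded & Bounded sensitivity\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Related Work}
The algorithm and the theorem are due to~\cite{zzfj}, and we know of no other proof of the theorem. The conference version~\cite{zzj} treats a trusted server and quasi-strongly convex losses by the same method as~\cite{zzfj}.

\subsubsection{Correlated noise}
Denisov et al.~\cite{denisov} used rotational invariance to prove that Gaussian matrix factorization (MF) mechanisms keep their privacy guarantee on adaptive streams; see also the monograph~\cite{pillutla}. Our privacy lemma is a special case of their result, and we contribute only the direct derivation. The noise calibration is that of Bun and Steinke~\cite{bun}. The square-root factorization comes from~\cite{fhu,huu}. As in~\cite{zzfj}, we follow a virtual iterate from which the accumulated noise is removed. This device belongs to perturbed iterate analysis~\cite{mania} and was applied to correlated noise by Koloskova et al.~\cite{koloskova}.

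\subsubsection{Contractions in online optimization}
It is known that a gradient step contracts the distance to the minimizers under conditions like Assumption~\ref{asm-noncvx}; see \cite{necoara} and \cite[Lemma 4.2]{bu}. Averaging a map with the identity is the classical Krasnosel'ski\u{\i}--Mann construction. The closest precedent for our recursion is the tracking analysis of Dall'Anese, Simonetto and Bernstein~\cite[Theorem 2]{dallanese}. There, the error in the map carries the averaging weight, while the motion of the fixed point is paid for in full at each step. We measure distance to a fixed set and count both the correlated noise and the moving minimizers as errors in the map.

\subsubsection{Bounded gradients}
Nguyen et al.~\cite{nguyen} pointed out that bounded gradients conflict with strong convexity. Related obstructions for Polyak--\L ojasiewicz functions appear in~\cite{masiha,sontag}. Proposition~\ref{prop-const} is an observation of the same kind, proved by penalization in the style of Ekeland~\cite{ekeland}.

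{\bf Notation.} Vectors are rows, and $\|\cdot\|$ is the Euclidean norm. Learners are indexed by $1\le i\le n$, rounds by $0\le r<R$, and local steps by $0\le t<\tau$. We identify $(r,t)$ with the time $k=r\tau+t$, so that $(r,-1)$ means $(r-1,\tau-1)$. For an array $Y=(Y_i^{r,t})$ of random vectors or scalars, let
\[
\rms{Y}:=\Big(\frac1{nR\tau}\sum_{i,r,t}\bE\|Y_i^{r,t}\|^2\Big)^{1/2}.
\]
A sequence indexed by $r$ alone is regarded as constant in $i$ and $t$. Being an $L^2$ norm, $\rms{\cdot}$ satisfies the triangle inequality. The matrix $\bA\in\mathbb R^{R\tau\times R\tau}$ has entries $\bA_{km}=\mathbf 1\{k\ge m\}$.

\section{Problem Formulation}
{\bf Online federated learning.} A record $D$ defines a differentiable loss $f(\cdot\,;D)$ on $\mathbb R^d$. At time $(r,t)$, learner $i$ receives a record with loss $f_i^{r,t}$. The aggregated loss of round $r$ is
\[
f^r:=\frac1{n\tau}\sum_{i,t}f_i^{r,t}.
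\]
Its minimum is $(f^r)^\star$, and its set of minimizers is $\mathcal X_r^\star$. We also put $\mathcal X^\star:=\operatorname{argmin}\sum_r f^r$. As in~\cite{zzfj}, these sets are taken to be nonempty. We write $\Proj_r$ and $\Proj$ for fixed measurable nearest-point maps onto $\mathcal X_r^\star$ and $\mathcal X^\star$.

For global models $x^0,\ldots,x^{R-1}$, the dynamic regret and the variation of the environment are
\begin{align*}
\reg&:=\tau\sum_{r=0}^{R-1}\bE\big[f^r(x^r)-(f^r)^\star\big],\\
C_R&:=\sum_{r=0}^{R-1}\bE\|\Proj_r x^r-\Proj x^r\|^2 .
\end{align*}
Expectations are over the privacy noise.

{\bf Privacy threat model.} The attacker sees every output of the noise mechanism of learner $i$. At each time, it chooses the next record and the point at which the gradient is taken. It may base these choices on the earlier outputs and on randomness independent of the learner's noise. At one time, which it may also choose adaptively, it submits two records instead of one. Let $\Pr$ and $\Pr'$ be the laws of its view when the first and the second record, respectively, is used.

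\begin{definition}
Let $\epsilon>0$ and $0<\delta<1$. The algorithm is $(\epsilon,\delta)$-LDP under adaptive continual release if $\Pr[O]\le e^\epsilon\Pr'[O]+\delta$ for every learner, attacker and event $O$.
\end{definition}

This covers two fixed datasets that differ in one record. Indeed, the query points of the algorithm below are functions of the learner's earlier outputs and of the other learners' data and noise.

\section{Algorithm}
We recall the algorithm of~\cite{zzfj} and the factorization used in its analysis.

\subsection{The Algorithm of Zhang et al.}
Fix a factorization $\bA=\bB\bC$ with inner dimension $W$. Let $b^k$ be row $k$ of $\bB$, and let $c^k$ be row $k$ of $\bC^T$. Each learner independently draws a $W\times d$ matrix $\bxi_i$ with independent $\mathcal N(0,V^2)$ entries. The step sizes are $\eta,\eta_g>0$, and $\teta:=\eta\eta_g\tau$.

In round $r$, learner $i$ starts from $z_i^{r,0}=x^r$ and computes, for $t=0,\ldots,\tau-1$,
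\begin{equation}\label{eq-local}
\begin{aligned}
g_i^{r,t}&=\nabla f_i^{r,t}(z_i^{r,t}),\\
S_i^{r,t}&=\textstyle\sum_{k\le r\tau+t}g_i^k+b^{r,t}\bxi_i,\\
z_i^{r,t+1}&=z_i^{r,t}-\eta\,(S_i^{r,t}-S_i^{r,t-1}).
\end{aligned}
\end{equation}
Here $S_i^{0,-1}=0$ and $b^{0,-1}=0$. The noisy prefix sums $S_i^{r,t}$ are the outputs of the noise mechanism. The learner transmits $(S_i^{r,\tau-1}-S_i^{r,-1})/\tau$, and the server sets
\begin{equation}\label{eq-server}
x^{r+1}=x^r-\frac{\teta}{n\tau}\sum_{i}(S_i^{r,\tau-1}-S_i^{r,-1}).
\end{equation}

\subsection{Correlated Noise via MF}\label{sec-mf}
Let $h(0)=1$ and $h(j)=(1-\frac1{2j})h(j-1)$. The \emph{Toeplitz factorization} takes $\bB=\bC$ lower triangular, with entry $h(k-m)$ in position $(k,m)$. The $h(j)$ are the Taylor coefficients of $(1-s)^{-1/2}$, and they are positive and decreasing. Squaring the series gives
\[
1=\sum_{l=0}^jh(l)h(j-l)\ge(j+1)h(j)^2 .
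\]
The equality says that $\bB\bC=\bA$. The inequality gives, for all $k$,
\begin{equation}\label{eq-norms}
\|b^k\|^2,\ \|c^k\|^2\le\sum_{j<R\tau}\frac1{j+1}\le1+\ln(R\tau).
\end{equation}

\section{Analysis}
We state one lemma for privacy and one for utility, and then combine them.

\subsection{Preliminaries}
Throughout, $L,B_g,\alpha,\mu>0$ and $\sigma\ge0$ are constants.

\begin{assumption}\label{asm-smooth}
Every $f_i^{r,t}$ is $L$-smooth, that is, its gradient is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{asm-sens}
For all $x$ and all records $D,D'$, we have $\|\nabla f(x;D)-\nabla f(x;D')\|\le2B_g$.
\end{assumption}

\begin{assumption}\label{asm-regular}
The virtual iterates $x_\xi^r$ defined in \eqref{eq-virtual} satisfy $\|\Proj x^r-\Proj x_\xi^r\|\le\sqrt\sigma\,\|x^r-x_\xi^r\|$.
\end{assumption}

\begin{assumption}\label{asm-noncvx}
For all $r$ and $x$,
\[
\langle\nabla f^r(x),x-\Proj_rx\rangle\ge\alpha\big(f^r(x)-(f^r)^\star\big)+\frac\mu2\|x-\Proj_rx\|^2 .
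\]
\end{assumption}

These are the hypotheses of~\cite{zzfj}, except that Assumption~\ref{asm-sens} replaces the stronger condition
\begin{equation}\label{eq-BG}
\|\nabla f(x;D)\|\le B_g\quad\text{for all }x\text{ and }D.
\end{equation}
Decreasing $\mu$ preserves Assumption~\ref{asm-noncvx}, so we take $\alpha\mu\le L$.

We use two standard consequences of smoothness:
\begin{equation}\label{eq-smooth}
\frac{\|\nabla f^r(x)\|^2}{2L}\le f^r(x)-(f^r)^\star\le\frac L2\|x-\Proj_rx\|^2 .
\end{equation}
For the first, evaluate the quadratic upper bound on $f^r$ around $x$ at the point $x-\nabla f^r(x)/L$. For the second, use the same bound around $\Proj_rx$, where the gradient vanishes.

\subsection{Privacy-Utility Analysis}
The noise level is the one prescribed in~\cite{zzfj}:
\begin{equation}\label{eq-V}
\begin{aligned}
V^2&=\frac{2B_g^2}{\rho}\max_k\|c^k\|^2,\\
\rho&=\Big(\sqrt{\epsilon+\ln(1/\delta)}-\sqrt{\ln(1/\delta)}\Big)^2 .
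\end{aligned}
\end{equation}

\begin{lemma}[Privacy]\label{lem-priv}
Under Assumption~\ref{asm-sens}, for any factorization $\bA=\bB\bC$, the algorithm with noise level \eqref{eq-V} is $(\epsilon,\delta)$-LDP under adaptive continual release.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-priv}.
\end{proof}

We turn to utility. Put $\bxi:=\frac1n\sum_i\bxi_i$ and $g^r:=\frac1{n\tau}\sum_{i,t}g_i^{r,t}$, and define the virtual iterate
\begin{equation}\label{eq-virtual}
x_\xi^r:=x^r+\frac\teta\tau\,b^{r,-1}\bxi .
\end{equation}
By \eqref{eq-local} and \eqref{eq-server}, we have $x_\xi^0=x^0$ and $x_\xi^{r+1}=x_\xi^r-\teta g^r$.

We work with two residuals,
\[
u^r:=x^r-\Proj_rx^r,\qquad v^r:=x_\xi^r-\Proj x_\xi^r .
\]
The first controls the regret, and the second obeys a simple recursion. All errors are collected in
\[
\omega^r:=\|v^r-u^r\|+\frac\alpha L\,\|g^r-\nabla f^r(x^r)\| .
\]

\begin{lemma}[Utility]\label{lem-u}
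Under Assumptions~\ref{asm-smooth} and~\ref{asm-noncvx}, if $\teta\le\alpha/L$, then
\[
\rms{u}\le\sqrt{\frac2{\mu\teta R}}\,\dist(x^0,\mathcal X^\star)+\frac{6L}{\alpha\mu}\,\rms{\omega}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app-u}.
\end{proof}

It remains to estimate $\rms{\omega}$, which takes only second moments of the noise. Let $M:=\rms{(g_i^{r,t})}$ be the root mean square of the gradients that the learners compute, and let
\[
K:=\frac{dB_g^2\,(\epsilon+\ln\frac1\delta)}{n\tau^2\epsilon^2}.
\]

\begin{theorem}[Main theorem]\label{thm}
Let Assumptions~\ref{asm-smooth}--\ref{asm-noncvx} hold, and let $R\tau\ge2$ and $\teta\le\alpha/L$. With the Toeplitz factorization and the noise level \eqref{eq-V}, the algorithm is $(\epsilon,\delta)$-LDP and
\begin{equation}\label{eq-main}
\begin{aligned}
\frac{\reg}{R\tau}\le\mathcal O\bigg(&\frac1{R\teta}+\frac{\teta^2}{\eta_g^2}M^2\\
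&+\Big(1+\frac n{\eta_g^2}\Big)\teta^2(\ln(R\tau))^2K+\frac{C_R}R\bigg).
\end{aligned}
\end{equation}
The hidden constant depends only on $L,\alpha,\mu,\sigma$ and $\dist(x^0,\mathcal X^\star)$. Under \eqref{eq-BG} we have $M\le B_g$, and the choice $\teta=\Theta(R^{-1/3}(\ln(R\tau))^{-2/3})$ gives
\begin{equation}\label{eq-tuned}
\begin{aligned}
\frac{\reg}{R\tau}\le\mathcal O\bigg(&\frac{(\ln(R\tau))^{2/3}}{R^{2/3}}+\frac{B_g^2}{\eta_g^2R^{2/3}(\ln(R\tau))^{4/3}}\\
&+\Big(1+\frac n{\eta_g^2}\Big)\frac{(\ln(R\tau))^{2/3}}{R^{2/3}}K+\frac{C_R}R\bigg).
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app-thm}.
\end{proof}

Under \eqref{eq-BG}, this is \cite[Theorem IV.10]{zzfj} with a wider range of step sizes. Three comments make the comparison precise.
\begin{itemize}
\item The bound in~\cite{zzfj} has $\ln\frac1\delta$ in place of $\epsilon+\ln\frac1\delta$. It comes from the approximation $\rho\approx\epsilon^2/(4\ln\frac1\delta)$, which presumes $\epsilon=\mathcal O(\ln\frac1\delta)$. In that range the two bounds agree.
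\item Smoothness is displayed in~\cite{zzfj} as a quadratic upper bound, but the estimate of term (VI) there uses Lipschitz gradients. We have adopted the latter meaning. Section~\ref{sec-bg} also covers the literal wording, for every $\epsilon$.
\item Neither theorem tracks the dependence on $L/\mu$. Our explicit constants, given in \eqref{eq-explicit}, contain higher powers of this ratio than those in \cite[Lemma IV.9]{zzfj}.
\end{itemize}

\subsection{The Role of Bounded Gradients}\label{sec-bg}
The proof of Theorem~\ref{thm} uses nothing from this subsection. Here we explain why we weakened \eqref{eq-BG}.

\begin{proposition}\label{prop-const}
If the losses are differentiable and satisfy \eqref{eq-BG} and Assumption~\ref{asm-noncvx} on all of $\mathbb R^d$, then every $f^r$ is constant. In particular, $\reg=0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app-const}.
\end{proof}

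Read literally, the regret bound of~\cite{zzfj} therefore holds for every $\epsilon$ and under either meaning of smoothness, but for a degenerate reason. Assumptions~\ref{asm-smooth}--\ref{asm-noncvx} do not collapse in this way. They hold for $f(x;D)=\frac12\|x-D\|^2$ with $\|D\|\le B_g$. They also hold for the nonconvex loss
\[
f(x;D)=x_1^2+3\sin^2x_1+\tfrac12(x_2-D)^2,\qquad|D|\le B_g,
\]
adapted from~\cite{karimi}, with $L=8$, $\alpha=\frac1{16}$, $\mu=\frac12$ and $\sigma=0$. For such losses, the original bound holds as soon as the local steps are short.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm}, suppose that $\eta\tau L(1+6L/\mu)\le\frac12$. Then, without assuming \eqref{eq-BG}, the bound \eqref{eq-main} holds with $B_g$ in place of $M$. Hence \eqref{eq-tuned} holds for the same choice of $\teta$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app-cor}.
\end{proof}

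\section{Conclusions}
The privacy-utility trade-off of Zhang et al.\ follows from one conditioning of the Gaussian noise and one averaged contraction. The factorization enters only through the largest row norm of $\bB$ and the largest column norm of $\bC$, so the argument applies equally to the binary tree mechanism. Bounded sensitivity can replace the global gradient bound, which extends the result to nonconstant aggregated losses.

\begin{thebibliography}{99}
\bibitem{zzfj} J.~Zhang, L.~Zhu, D.~Fay, and M.~Johansson, ``Locally differentially private online federated learning with correlated noise,'' arXiv:2411.18752, 2024.
\bibitem{zzj} J.~Zhang, L.~Zhu, and M.~Johansson, ``Differentially private online federated learning with correlated noise,'' in \emph{Proc. IEEE CDC}, 2024, arXiv:2403.16542.
\bibitem{kairouz} P.~Kairouz, B.~McMahan, S.~Song, O.~Thakkar, A.~Thakurta, and Z.~Xu, ``Practical and private (deep) learning without sampling or shuffling,'' in \emph{Proc. ICML}, 2021.
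\bibitem{denisov} S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith, and A.~Thakurta, ``Improved differential privacy for SGD via optimal private linear operators on adaptive streams,'' in \emph{Proc. NeurIPS}, 2022, arXiv:2202.08312.
\bibitem{bun} M.~Bun and T.~Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{Proc. TCC}, 2016.
\bibitem{huu} M.~Henzinger, J.~Upadhyay, and S.~Upadhyay, ``Almost tight error bounds on differentially private continual counting,'' in \emph{Proc. SODA}, 2023.
\bibitem{fhu} H.~Fichtenberger, M.~Henzinger, and J.~Upadhyay, ``Constant matters: Fine-grained error bound on differentially private continual observation,'' in \emph{Proc. ICML}, 2023.
\bibitem{pillutla} K.~Pillutla \emph{et al.}, ``Correlated noise mechanisms for differentially private learning,'' arXiv:2506.08201, 2025.
\bibitem{mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
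\bibitem{koloskova} A.~Koloskova, R.~McKenna, Z.~Charles, K.~Rush, and B.~McMahan, ``Gradient descent with linearly correlated noise: Theory and applications to differential privacy,'' in \emph{Proc. NeurIPS}, 2023, arXiv:2302.01463.
\bibitem{necoara} I.~Necoara, Y.~Nesterov, and F.~Glineur, ``Linear convergence of first order methods for non-strongly convex optimization,'' \emph{Math. Program.}, vol.~175, 2019.
\bibitem{bu} J.~Bu and M.~Mesbahi, ``A note on Nesterov's accelerated method in nonconvex optimization: A weak estimate sequence approach,'' arXiv preprint, 2020.
\bibitem{dallanese} E.~Dall'Anese, A.~Simonetto, and A.~Bernstein, ``On the convergence of the inexact running Krasnosel'ski\u{\i}--Mann method,'' arXiv:1904.08469, 2019.
\bibitem{nguyen} L.~M. Nguyen, P.~H. Nguyen, M.~van Dijk, P.~Richt\'arik, K.~Scheinberg, and M.~Tak\'a\v{c}, ``SGD and Hogwild! Convergence without the bounded gradients assumption,'' in \emph{Proc. ICML}, 2018.
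\bibitem{masiha} S.~Masiha, N.~Kiyavash, and P.~Thiran, ``Sharp first-order lower bounds under $\alpha$-Polyak--\L ojasiewicz conditions,'' arXiv:2606.28278, 2026.
\bibitem{sontag} E.~D. Sontag, ``Smooth globally PLI functions are nonlinear least-squares, and so are their gradient-dominated cousins,'' arXiv:2608.08849, 2026.
\bibitem{ekeland} I.~Ekeland, ``On the variational principle,'' \emph{J. Math. Anal. Appl.}, vol.~47, 1974.
\bibitem{karimi} H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition,'' in \emph{Proc. ECML PKDD}, 2016.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem-priv}}\label{app-priv}
Fix a learner $i$, the attacker's randomness, and a time $m$. Let $E_m$ be the event that the two records are submitted at time $m$. Put $c=c^m$. The identity $\bA=\bB\bC$ says that $b^kc^T=\mathbf 1\{k\ge m\}$, so in particular $c\ne0$. Define
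\[
\zeta:=\frac{c\,\bxi_i}{\|c\|^2},\qquad\bxi^\perp:=\bxi_i-c^T\zeta .
\]
Orthogonal components of an isotropic Gaussian are independent. Hence $\zeta$ is independent of $\bxi^\perp$, and $\zeta\sim\mathcal N(0,s^2\mathbf I)$ with $s^2=V^2/\|c\|^2\ge2B_g^2/\rho$. The outputs can now be written as
\begin{equation}\label{eq-split}
S_i^k=\sum_{j\le k,\ j\ne m}g_i^j+b^k\bxi^\perp+\mathbf 1\{k\ge m\}\,(g_i^m+\zeta).
\end{equation}

Condition on $\bxi^\perp$. The outputs before time $m$ do not involve $\zeta$, and the two experiments coincide until the two records are submitted. So $\bxi^\perp$ determines whether $E_m$ occurs, in the same way in both experiments. On $E_m$ it also determines the two candidates $y,y'$ for $g_i^m$, and $\|y-y'\|\le2B_g$. Every later gradient is the same function of the preceding outputs in both experiments. By \eqref{eq-split} and induction on $k$, the view is one fixed function of $y+\zeta$ in the first experiment and of $y'+\zeta$ in the second.

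Under $\mathcal N(y,s^2\mathbf I)$, the log-likelihood ratio against $\mathcal N(y',s^2\mathbf I)$ is distributed as $a+\sqrt{2a}\,G$, where $G$ is standard normal and $a=\|y-y'\|^2/(2s^2)\le\rho$. Except with probability $\delta$, we have $G\le\sqrt{2\ln(1/\delta)}$. In that case the log-likelihood ratio is at most $\rho+2\sqrt{\rho\ln(1/\delta)}=\epsilon$. Averaging over $\bxi^\perp$ gives
\[
\Pr[O\cap E_m]\le e^\epsilon\,{\Pr}'[O\cap E_m]+\delta\Pr[E_m].
\]
Summing over $m$ proves the lemma.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem-u}}\label{app-u}
Put $\gamma=\alpha/L$, $\kappa=\gamma\mu/2\le\frac12$ and $\lambda=\teta/\gamma\le1$. Assumption~\ref{asm-noncvx} and the first inequality in \eqref{eq-smooth} give
\[
2\langle\nabla f^r(x^r),u^r\rangle\ge\gamma\|\nabla f^r(x^r)\|^2+\mu\|u^r\|^2 .
\]
Equivalently, $\|u^r-\gamma\nabla f^r(x^r)\|^2\le(1-2\kappa)\|u^r\|^2$. Thus a step of length $\gamma$ contracts:
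\begin{equation}\label{eq-contract}
\|u^r-\gamma\nabla f^r(x^r)\|\le(1-\kappa)\|u^r\| .
\end{equation}
A step of length $\teta$ is an average of such a step and no step, so
\begin{align*}
\|v^{r+1}\|&\le\|v^r-\teta g^r\|\\
&\le(1-\lambda)\|v^r\|+\lambda\|v^r-\gamma g^r\|\\
&\le(1-\lambda)\|v^r\|+\lambda\big((1-\kappa)\|u^r\|+\omega^r\big)\\
&\le(1-\lambda\kappa)\|v^r\|+\lambda\kappa\cdot\frac{2\omega^r}\kappa .
\end{align*}
The first line holds because $\Proj x_\xi^r\in\mathcal X^\star$. The third uses \eqref{eq-contract} and the definition of $\omega^r$, and the fourth uses $\|u^r\|\le\|v^r\|+\omega^r$.

The last line is a convex combination, and squaring is convex. Therefore
\[
\|v^{r+1}\|^2\le(1-\lambda\kappa)\|v^r\|^2+\lambda\kappa\,(2\omega^r/\kappa)^2 .
\]
Sum over $r<R$, take expectations, and divide by $\lambda\kappa R=\mu\teta R/2$:
\[
\rms{v}^2\le\frac{2\dist^2(x^0,\mathcal X^\star)}{\mu\teta R}+\frac4{\kappa^2}\rms{\omega}^2 .
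\]
The lemma follows from $\rms{u}\le\rms{v}+\rms{\omega}$ and $1+2/\kappa\le3/\kappa=6L/(\alpha\mu)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm}}\label{app-thm}
Privacy is Lemma~\ref{lem-priv}. For the regret, write
\[
v^r-u^r=(x_\xi^r-x^r)+(\Proj x^r-\Proj x_\xi^r)+(\Proj_rx^r-\Proj x^r).
\]
By smoothness, $\|g^r-\nabla f^r(x^r)\|\le\frac L{n\tau}\sum_{i,t}\|z_i^{r,t}-x^r\|$. With Assumption~\ref{asm-regular} and Jensen's inequality, these give
\begin{equation}\label{eq-omega}
\rms{\omega}\le(1+\sqrt\sigma)\,\rms{x_\xi-x}+\sqrt{C_R/R}+\alpha\,\rms{z-x}.
\end{equation}

Let $N:=\sqrt d\,V\max_k\|b^k\|$, so that $\bE\|b^k\bxi_i\|^2\le N^2$ and $\bE\|b^k\bxi\|^2\le N^2/n$ for all $k$. Telescoping \eqref{eq-local} gives
\[
z_i^{r,t}-x^r=-\eta\sum_{t'<t}g_i^{r,t'}-\eta\,(b^{r,t-1}-b^{r,-1})\bxi_i,
\]
and $\|\sum_{t'<t}g_i^{r,t'}\|^2\le\tau\sum_{t'<\tau}\|g_i^{r,t'}\|^2$. From this and \eqref{eq-virtual},
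\begin{equation}\label{eq-drift}
\rms{z-x}\le\eta\tau M+2\eta N,\qquad\rms{x_\xi-x}\le\frac{\teta N}{\tau\sqrt n}.
\end{equation}
The second inequality in \eqref{eq-smooth}, Lemma~\ref{lem-u} and \eqref{eq-omega} now yield
\begin{equation}\label{eq-explicit}
\sqrt{\frac{2\reg}{LR\tau}}\le\rms{u}\le Q+\frac{6L}\mu\,\rms{z-x},
\end{equation}
where
\begin{align*}
Q:={}&\sqrt{\frac2{\mu\teta R}}\,\dist(x^0,\mathcal X^\star)\\
&+\frac{6L}{\alpha\mu}\bigg(\frac{(1+\sqrt\sigma)\,\teta N}{\tau\sqrt n}+\sqrt{\frac{C_R}R}\bigg).
\end{align*}
Insert \eqref{eq-drift} and $\eta=\teta/(\eta_g\tau)$, and square:
\[
\frac{\reg}{R\tau}\le\mathcal O\bigg(\frac1{R\teta}+\frac{\teta^2M^2}{\eta_g^2}+\Big(1+\frac n{\eta_g^2}\Big)\frac{\teta^2N^2}{n\tau^2}+\frac{C_R}R\bigg).
\]
Finally,
\[
\frac1\rho=\frac{\big(\sqrt{\epsilon+\ln(1/\delta)}+\sqrt{\ln(1/\delta)}\big)^2}{\epsilon^2}\le\frac{4(\epsilon+\ln(1/\delta))}{\epsilon^2},
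\]
so \eqref{eq-norms} and \eqref{eq-V} give $N^2/(n\tau^2)\le8(1+\ln(R\tau))^2K$. This proves \eqref{eq-main}, and \eqref{eq-tuned} follows by substitution.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop-const}}\label{app-const}
Let $F=f^r-(f^r)^\star\ge0$. By Assumption~\ref{asm-noncvx} and the Cauchy--Schwarz inequality,
\[
\alpha F(y)\le\max_{s\ge0}\Big(s\|\nabla F(y)\|-\frac\mu2s^2\Big)=\frac{\|\nabla F(y)\|^2}{2\mu}
\]
for all $y$. By \eqref{eq-BG}, $F$ is therefore bounded. Given $x$, the function $F(y)-\frac{\alpha\mu}2\|y-x\|^2$ thus attains its maximum at some $y$, and there $\nabla F(y)=\alpha\mu(y-x)$. Consequently,
\[
F(x)\le F(y)-\frac{\alpha\mu}2\|y-x\|^2=F(y)-\frac{\|\nabla F(y)\|^2}{2\alpha\mu}\le0 .
\]
Hence $F$ vanishes identically.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}\label{app-cor}
Let $Z=\rms{z-x}$. It is finite because the iterates are Lipschitz functions of the Gaussian noise. By Assumption~\ref{asm-sens}, smoothness and $\nabla f^r(\Proj_rx^r)=0$,
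\begin{align*}
\|g_i^{r,t}\|&\le2B_g+\|\nabla f^r(z_i^{r,t})\|\\
&\le2B_g+L\|z_i^{r,t}-x^r\|+L\|u^r\| .
\end{align*}
With \eqref{eq-explicit}, this gives $M\le2B_g+LQ+L(1+6L/\mu)Z$. Then \eqref{eq-drift} and the condition on $\eta\tau$ give
\[
Z\le2\eta\tau B_g+2\eta N+\tfrac12Q+\tfrac12Z,
\]
that is, $Z\le4\eta\tau B_g+4\eta N+Q$. Insert this into \eqref{eq-explicit} and conclude as in Appendix~\ref{app-thm}.\hfill$\square$

\end{document}
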